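# Quantum Graph Convolutional Networks: A Near-Maximal End-to-End Advantage in Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Graph Convolutional Networks (QGCNs) process an $N$-node graph on $O(\log N)$ qubits. It has been unclear whether any advantage remains once training, data loading and the readout of individual labels are counted. We prove that one does. We construct a semi-supervised node classification task on unweighted 4-regular graphs on which the quantum linear graph convolution has no barren plateau, is trained with $\mathrm{polylog}\,N$ queries and gates, and then labels any requested test node at the same cost. Every classical algorithm needs $N/\mathrm{polylog}\,N$ queries to beat random guessing by a fixed margin, even with access to all other labels. Without QRAM, when the data arrive as a classical stream, the model uses polylogarithmic memory and polylogarithmically many passes. Classical algorithms with as many passes need $N/\mathrm{polylog}\,N$ bits. Both separations are unconditional and optimal up to polylogarithmic factors. Finally, for any graph known in advance, we show that the saving in feature queries is at most quadratic.

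## 1 Introduction

Graph convolutional networks infer missing node labels by filtering node features along the edges of a graph [1]. Liao et al. [2] proposed quantum versions, and San Sebastian Sein et al. [3] implemented two of them and studied their gradients. The more expressive one, the Quantum Linear Graph Convolution (QLGC), applies a trainable polynomial of the adjacency matrix.

Ref. [3] stops explicitly short of claiming an end-to-end advantage, and three gaps remain. Its dequantization covers low-rank graphs, with no classical lower bound for sparse ones. Its space savings assume an efficient QRAM. And each prediction is an amplitude of order $N^{-1/2}$, which is expensive to measure. A recent survey [4] likewise finds no known advantage for graph neural network tasks on classical data. There is also a general concern that trainable quantum models tend to be classically simulable [5].

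Existing separations do not fill these gaps. Welded trees [6], Forrelation [7] and the lower bounds for entries of matrix functions [8] rely on a distinguished starting state, whereas a classifier must work at a constant fraction of the nodes. Results without such a state concern global statistics. Li, Liao and Yang [9] treat the spectral density. Zhang and Shao [10], building on Shepherd [11], treat normalized traces, and obtain an adaptive lower bound of $\Omega(N^{1/4})$.

Regarding memory, Gilboa et al. [12] prove a communication advantage for quadratic graph networks. Gülbahar [13] separates $O(\log N)$ qubits from $\Omega(\sqrt N)$ bits for testing the smoothness of a graph signal. Zhao et al. [14] obtain exponential memory savings for ridge classification and linear systems from random samples. None of these results concerns semi-supervised prediction at individual nodes.

This work closes the three gaps on a single family of graphs. The contributions are:

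- **Training and readout.** Every near-minimizer of the QLGC cost classifies all test nodes correctly. Finding one and reading out a label take $\mathrm{polylog}\,N$ queries and gates (Theorem 4.1).
- **Time.** Classical algorithms need $N/\mathrm{polylog}\,N$ queries for one label (Theorem 5.1).
- **Memory.** An equally large separation holds for streamed data, without QRAM (Theorem 5.2).
- **A limitation.** On any known graph, the saving in feature queries is at most quadratic (Theorem 5.3).

The main new tool is an encoding of an arbitrary permutation into Boolean tables. A quantum circuit applies the permutation exactly to every input, while linearly many classical queries reveal almost nothing about it. The encoding starts from the hidden-subspace construction of [10, 11], and raises its exponent from $1/4$ to $1$ by recursive masking. The masks are hash functions in the style of Siegel [15], and the use of uninitialized workspace is borrowed from catalytic computation [16]. The passage from circuits to graphs follows Janzing and Wocjan [17].

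Sec. 2 fixes the model and Sec. 3 builds the graphs. Secs. 4 and 5 state the quantum and classical bounds, and Sec. 6 concludes. The appendices contain all proofs.

## 2 Semi-supervised node classification with QGCNs

### 2.1 Model and cost function

All graphs in Secs. 2–5.2 are simple and 4-regular. The normalized adjacency matrix with self-loops is therefore $\hat A=(I+A)/5$.

Each node has a feature $X_v\in\mathbb R^2$, which is a unit vector or zero. The nodes in a known set $V_0$ have classes $y_v\in\{\pm1\}$, which are revealed on a training set $S\subseteq V_0$. With $e_\pm=(1,\pm1)/\sqrt2$, the one-hot label of $v$ is $Y_v=(e_++y_ve_-)/\sqrt2$.

A QLGC of order $p$ has two trainable parts. The filter is a real polynomial $P$ of degree at most $p$ with $|P|\le1$ on $[-1,1]$. The ansatz $U(\theta)$ is the one-qubit rotation of $\mathbb R^2$ by $\theta$. The output and the cost are

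$$
\mathbf h_v=U(\theta)\sum_w P(\hat A)_{vw}X_w,\qquad 
\mathcal L(P,\theta)=-\frac1N\sum_{v\in S}\langle Y_v,\mathbf h_v\rangle. \tag{1}
$$

The predicted class corresponds to the larger coordinate of $\mathbf h_v$, so it is $\operatorname{sign}\langle e_-,\mathbf h_v\rangle$. Eq. (1) is the overlap cost of [3], up to a positive factor independent of the parameters.

### 2.2 Data access

**Queries.** A query names a node and returns its four neighbors, its feature, and its label if that is revealed. Quantum algorithms may query in superposition. This is the QRAM assumption of [3].

**Streams.** The edges and node records arrive one at a time as classical data. The order is arbitrary, and is the same in each pass. The test node is given at the start. All classical and quantum working memory is counted.

Throughout, $\rho,\eta\in(0,1/4)$ are fixed constants, $N$ is sufficiently large, and $S$ is any fixed subset of $V_0$ with $\rho N\le|S|\le N/4$.

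## 3 Graphs with a Hidden Matching

### 3.1 Encoding a permutation

A *table* is a function $f:\{0,1\}^n\to\{\pm1\}$, and $D_f$ is the corresponding diagonal matrix. A *table circuit* acts on $n$ qubits. Its gates are single-qubit Hadamards, fixed permutation matrices, and gates $D_f$ for tables in an input list $\mathbf f$. We write $\mathcal C[\mathbf f]$ for the product of the gates, and $\Pi_\pi$ for the matrix of a permutation $\pi$.

**Proposition 3.1.** *There is $c_\eta>0$ such that, for all large $n$, there are a table circuit $\mathcal C$ with between $n$ and $n^{O(1)}$ gates and, for each permutation $\pi$ of $\{0,1\}^n$, a distribution $\mathcal E_\pi$ on table lists, satisfying:*

1. *$\mathcal C[\mathbf f]=\Pi_\pi$ for every $\mathbf f$ in the support of $\mathcal E_\pi$.*
2. *If a randomized adaptive algorithm reads at most $c_\eta2^n$ table entries, then its output distributions under any $\mathcal E_\pi$ and $\mathcal E_{\pi'}$ are within total variation distance $\eta$.*

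The proof is in Appendix A.

### 3.2 From the circuit to a graph

**Splitting the tables.** This step is needed only for the memory bound. Let $r$ be the total number of table entries. Set $d=\lceil C_0\log_2r\rceil=O(n)$, where $C_0$ is the constant in Appendix C.2. Represent each entry as $f(z)=(-1)^{\mathbf a(z)\cdot\mathbf b(z)}$, with its own strings $\mathbf a(z),\mathbf b(z)\in\{0,1\}^d$.

Add one qubit, numbered 0, and use its Pauli matrices to define

$$
\mathsf A_i=\sum_z\mathsf X^{\mathbf a_i(z)}\otimes|z\rangle\langle z|,\qquad
\mathsf B_i=\sum_z\mathsf Z^{\mathbf b_i(z)}\otimes|z\rangle\langle z|.
$$

Since $(\mathsf X^a\mathsf Z^b)^2=(-1)^{ab}I$, we have $I\otimes D_f=\prod_{i=1}^d(\mathsf A_i\mathsf B_i)^2$. After this substitution, every gate of $\mathcal C$ is a Hadamard or a signed permutation.

**Layers.** A *layer* is an orthogonal matrix with exactly two nonzero entries, equal to $\pm1/\sqrt2$, in each row and column. A Hadamard $\mathsf H_i$ is a layer. A signed permutation $\mathsf G$ is the product of the layers $\mathsf G\mathsf H_0$ and $\mathsf H_0$. The circuit thus becomes a sequence of $\ell$ layers, with $n\le\ell\le n^{O(1)}$.

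Precede these by $2\ell$ copies of $\mathsf H_0$. Call the resulting sequence $M_0,\dots,M_{L-1}$, where $L=3\ell$.

**The graph.** The nodes are the triples $(t,u,\sigma)\in\mathbb Z_L\times\{0,1\}^{n+1}\times\{\pm1\}$, and

$$
(t,u,\sigma)\sim(t+1,u',\sigma')\iff \sqrt2\,(M_t)_{u'u}=\sigma\sigma'. \tag{2}
$$

This graph is simple and 4-regular. It has $N=4L2^n$ nodes, so $L=\mathrm{polylog}\,N$. Node names are public, and queries list neighbors in lexicographic order.

We call $(t,u)$ a *position* and write $u=(u_0,z)$. The nodes sharing a value of $z$ form the *fiber* of $z$. On vectors indexed by positions, define the orthogonal matrix

$$
K=\sum_{t\in\mathbb Z_L}|t+1\rangle\langle t|\otimes M_t.
$$

### 3.3 Features and labels

The set to be classified is $V_0=\{(t,u,+):0\le t<2\ell\}$, which has $N/3$ nodes. We identify these nodes with their positions. A *matching* is an involution of $\{0,1\}^n$ without fixed points.

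An *instance* consists of:

- strings $\mathbf a,\mathbf b$ such that $\mathcal C[\mathbf f]=\Pi_\pi$ for some matching $\pi$;
- signs $x(t,u)$ for $t<2\ell$, extended by zero to the other positions;
- a unit vector $\xi\in\mathbb R^2$, whose angle is specified by $n$ bits.

The features and classes are

$$
X_{(t,u,\sigma)}=\sigma\,x(t,u)\,\xi,\qquad y_{(t,u_0,z)}=x(t,u_0,\pi(z)). \tag{3}
$$

The class of a node is thus the feature sign of a hidden partner.

In the *random instance*, $\pi$ is a uniform matching and $\mathbf f\sim\mathcal E_\pi$. Each pair $\mathbf a(z),\mathbf b(z)$ is independently uniform given its inner product. The signs $x$ are independent and uniform, and $\xi$ is fixed arbitrarily.

For $k\in\{0,\dots,2L-1\}$, put

$$
r_k=\frac1{|S|}\sum_{v\in S}y_v(K^kx)_v,\qquad r'_k=\frac1{|S|}\sum_{v\in S}(K^kx)_v.
$$

An instance is *typical* if $|r_k|\le L^{-2}$ for all $k\ne L$ and $|r'_k|\le L^{-2}$ for all $k$. This excludes accidental correlations in the training set. By Lemma D.2, the random instance is typical with probability $1-O(L^5/N)$.

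## 4 Trainability and Readout

Write $P=\sum_{k=0}^pa_kT_k$ in the Chebyshev basis.

**Theorem 4.1.** *For some order $p=O(L^3)$, every typical instance has the following properties.*

1. *Every $(P,\theta)$ whose cost is within $\rho/(300L)$ of the minimum classifies every node of $V_0$ correctly.*
2. *If $\theta$ is uniform and the $a_k$ are independently uniform on $[-\frac1{p+1},\frac1{p+1}]$, then*
$$
\operatorname{Var}[\partial_\theta\mathcal L]\ge\frac{\rho^2}{48(p+1)^2},\qquad \sum_k\operatorname{Var}[\partial_{a_k}\mathcal L]\ge\frac{\rho^2}{16}.
$$
3. *A quantum algorithm finds parameters as in item 1 and then outputs the model's prediction at any requested $v\in V_0$. It fails with probability at most $N^{-2}$. It uses $O(\log N)$ qubits and $\mathrm{polylog}\,N$ queries, gates and classical operations.*

The proof is in Appendix B.

**Interpreting the results.** Item 1 holds whichever optimizer is used, and item 2 excludes a barren plateau. The algorithm in item 3 measures the coefficients of the cost and minimizes it classically. To read out a label, it applies the trained filter at the test node and its copy with $\sigma=-1$, rather than to the whole feature state. The relevant amplitude is then close to one in absolute value.

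## 5 Complexity and Dequantization

The proofs for this section are in Appendix C.

### 5.1 Time

**Theorem 5.1.** *There is a constant $c>0$ such that, for every $v\in V_0$, any classical algorithm making at most $cN/L$ queries to the random instance outputs $y_v$ with probability at most $\frac12+2\eta$, provided $y_v$ is withheld. This holds even if it knows $\xi$ and can query every other label.*

There is no restriction on the architecture or computation time of the classical algorithm. Together, Theorems 4.1 and 5.1 separate $\mathrm{polylog}\,N$ from $N/\mathrm{polylog}\,N$. The gap is optimal up to polylogarithmic factors, since $N$ queries read the entire input.

### 5.2 Memory without QRAM

**Theorem 5.2.** *Consider outputting the class of a given node in $V_0\setminus S$ with probability at least $2/3$, for every typical instance and every stream order.*

1. *The QLGC does this, including training, with $O(\log N)$ qubits, $\mathrm{polylog}\,N$ classical bits, $\mathrm{polylog}\,N$ passes and $N\,\mathrm{polylog}\,N$ gates.*
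2. *Every randomized classical algorithm with $R$ passes needs $\Omega(N/(LR))$ bits of memory.*

Storing the input takes $O(N\log N)$ bits, so this gap is also optimal up to polylogarithmic factors. The input problem raised in [3] therefore does not cancel the exponential saving in space.

### 5.3 Regimes without an exponential advantage

The order has to grow with $N$. On a 4-regular graph, $\mathbf h_v$ can be computed classically with $O(3^p)$ queries.

The graph also has to be part of the unknown input. The next result applies to $F=P(\hat A)$ for every graph and filter, whatever the degree or rank.

**Theorem 5.3.** *Let $F$ be a known real $N\times N$ matrix with $\|F\|\le1$, and let $0<\delta\le1/2$. Suppose that a quantum algorithm, given $v$ and $q$ queries to $x\in\{\pm1\}^N$, outputs $\tilde h_v$ with*

$$
\frac1N\sum_v\mathbb E\,|\tilde h_v-(Fx)_v|\le\delta\quad\text{for every }x.
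$$

*Then a classical algorithm achieves error $O(\delta\sqrt{\log(1/\delta)})$ in the same sense with $O(q^2/\delta^4)$ queries.*

## 6 Conclusion

A QGCN can be trainable and still have a nearly maximal advantage over all classical methods for node classification. The time advantage assumes coherent access to the data, while the memory advantage needs only a classical stream.

The graphs were designed for this purpose, and the exponents hidden in $\mathrm{polylog}\,N$ are large. The results therefore make no claim about standard benchmarks. The time bound concerns one requested label at a time, and the memory lower bound is a worst-case bound. Extending the separation to natural graph models or to randomly ordered streams remains open.

## References

[1] T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR 2017.

[2] Y. Liao, X.-M. Zhang, C. Ferrie. Graph neural networks on quantum computers. arXiv:2405.17060.

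[3] P. San Sebastian Sein, T. Iosif, T. G. Limbäck-Stokin, K. I. Lo, Y. Liao. Quantum graph convolutional networks: implementation and trainability analysis. arXiv:2609.19983.

[4] Z. Sharifi, H. Shirazi. Quantum graph neural networks: architectures, trainability, and applications. arXiv:2611.17886.

[5] M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? Nature Communications, 2025.

[6] A. Childs et al. Exponential algorithmic speedup by a quantum walk. STOC 2003.

[7] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.

[8] A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.

[9] R.-H. Li, M. Liao, Y. Yang. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769.

[10] Y. Zhang, C. Shao. Exponential quantum-classical query separations for cyclic Forrelation. arXiv:2610.41694.

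[11] D. Shepherd. Quantum complexity: restrictions on algorithms and architectures. PhD thesis, University of Bristol, 2010.

[12] D. Gilboa, H. Michaeli, D. Soudry, J. McClean. Exponential quantum communication advantage in distributed inference and learning. NeurIPS 2024.

[13] B. Gülbahar. Exponential quantum memory advantage for late-graph smoothness and spectral estimation. arXiv:2611.21500.

[14] H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

[15] A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.

[16] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC 2014.

[17] D. Janzing, P. Wocjan. BQP-complete problems concerning mixing properties of classical random walks on sparse graphs. arXiv:quant-ph/0610235.

[18] A. Waksman. A permutation network. J. ACM, 1968.

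[19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.

[20] A. Montanaro. The quantum complexity of approximating the frequency moments. Quantum Inf. Comput., 2016.

[21] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput., 2021.

[22] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.

# APPENDIX

## A Detailed encoding construction

Throughout this appendix, $m$ is even, $6\le m\le n/2$, and $B=2^m$. We assume that algorithms never repeat a query.

### A.1 Hiding one sign

The following is a variant of the construction in [10, 11]. A *key* consists of a uniform $m/2$-dimensional subspace $\Lambda\le\mathbb F_2^m$ and an independent uniform $s\in\mathbb F_2^m$. Let $g$ and $g'$ be independent uniform sign functions, constant on the cosets of $\Lambda$ and of $\Lambda^\perp$ respectively.

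A *box* for a sign $\omega$ is the following triple of functions on $\mathbb F_2^m$:

$$
g_1(w)=g(w),\qquad g_2(w)=(-1)^{s\cdot w}g'(w),\qquad g_3(w)=\omega\,g(w+s).
$$

Each entry uses the value of $g$ or $g'$ on one coset. We call that function and coset the *cell* of the entry.

**Lemma A.1.** *With $\mathsf R=\mathsf H^{\otimes m}D_{g_2}\mathsf H^{\otimes m}$, we have $D_{g_3}\mathsf RD_{g_1}\mathsf R=\omega I$. Two fixed distinct entries share a cell with probability at most $B^{-1/2}$ over the key.*

*Proof.* The entry $\mathsf R_{ww'}=B^{-1}\sum_k(-1)^{k\cdot(w+w'+s)}g'(k)$ vanishes unless $w+w'+s\in\Lambda$. In that case $g(w')=g(w+s)$. Hence $\mathsf RD_{g_1}=\omega D_{g_3}\mathsf R$, and the identity follows from $\mathsf R^2=D_{g_3}^2=I$.

A fixed nonzero vector lies in $\Lambda$ with probability $(\sqrt B-1)/(B-1)\le B^{-1/2}$, and the same holds for $\Lambda^\perp$. This covers two entries of one function. The entries $g_1(w)$ and $g_3(w')$ share a cell when $s\in w+w'+\Lambda$, which has probability $B^{-1/2}$. No other pair can share a cell. ∎

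The product is a multiple of the identity. A box can therefore be run on qubits that already hold data.

### A.2 One round of masking

Take the permutations $\phi_1,\dots,\phi_9$ from Lemma D.1, and let $\mathrm{ad}_i(z)$ be the first $n-m$ bits of $\phi_i(z)$. The randomized map $E_m$ processes each table $f$ independently, as follows.

1. Draw independent uniform signs $\omega_{i,j}$, for $1\le i\le9$ and $j\in\{0,1\}^{n-m}$. These are the *seeds*.
2. Output the masked table $f'(z)=f(z)\prod_i\omega_{i,\mathrm{ad}_i(z)}$.
3. Draw an independent box $(g^{i,j}_1,g^{i,j}_2,g^{i,j}_3)$ for each seed. Output the 27 tables $f_{i,k}(j,w)=g_k^{i,j}(w)$.

Run the circuit of Lemma A.1 on the last $m$ qubits, using the tables $f_{i,k}$, and conjugate it by $\phi_i$. The result is the diagonal matrix with entries $\omega_{i,\mathrm{ad}_i(z)}$. Multiplying these nine matrices by $D_{f'}$ gives $D_f$. Thus each table gate can be replaced exactly by 37 table gates and $O(n)$ fixed gates, on the same $n$ qubits.

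For a classical algorithm, a round reduces the effective number of queries.

**Lemma A.2.** *Let $q=2^n/B^2$ and $q'=qB^{-1/12}$. For every algorithm making at most $q$ queries to $E_m(\mathbf f)$, there is an algorithm making at most $q'$ queries to $\mathbf f$ such that, for every $\mathbf f$, their output distributions are within distance $2B^{-1/12}$.*

*Proof.* **Removing the boxes.** We first simulate the algorithm with queries to the masked tables and the seeds. Fix both arbitrarily.

The simulator draws all keys. While the queried entries of a box lie in distinct cells, it answers with fresh uniform signs. This is the correct conditional distribution for either value of the seed. When a cell first repeats, the box *opens*: the simulator queries its seed, recovers the values of the cells already used, and from then on samples new cells as needed. This simulation is exact.

Put $\tau=B^{1/6}$ and fix a box. Consider a modified run with the same randomness, in which this box is always answered with fresh signs. The modified run is independent of the key of this box. It agrees with the true run up to the query that opens the box. By Lemma A.1 and a union bound over pairs,

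$$
\Pr[\text{the box opens within its first }\tau\text{ queries}]\le\tau^2B^{-1/2}\Pr[\text{the box is queried}].
$$

At most $q$ boxes are queried, and at most $q/\tau$ receive more than $\tau$ queries. The expected number of opened boxes is therefore at most

$$
q\tau^2B^{-1/2}+q/\tau=2qB^{-1/6}.
$$

Let the simulator abort rather than open more than $q'$ boxes. By Markov's inequality, this has probability at most $2B^{-1/12}$. We now have an algorithm that reads at most $q$ masked entries and at most $q'$ seeds.

**Removing the masks.** Write signs additively over $\mathbb F_2$. Each answer is a known linear form in the uniform seeds, plus $f(z)$ if the query is to $f'(z)$.

If the new form is linearly independent of the earlier forms, answer uniformly. Otherwise, choose a set of queries, including the new one, whose forms sum to zero. Call this set a *dependency*. Query $\mathbf f$ at the masked entries in the dependency, and return the answer that they and the earlier answers force. This simulation is also exact.

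Let $Z$ be the set of entries of $\mathbf f$ read during a run, so $|Z|\le q$. Suppose that a seed occurs in the mask of exactly one member of $Z$. That member lies in a chosen dependency, all of whose masked entries belong to $Z$. The seed must cancel in this dependency, so it was queried directly.

By Lemma D.1, applied to each table, there are at least $|Z|$ such seeds. Hence $|Z|\le q'$. ∎

### A.3 Proof of Proposition 3.1

The Beneš network (see [18]) writes any permutation $\pi$ of $\{0,1\}^n$ as a product of $2n-1$ maps $z_i\mapsto z_i\oplus b(z_{-i})$. Here $i$ runs through the fixed sequence $1,\dots,n,\dots,1$, and each $b$ is a Boolean function of the other bits. Such a map equals $\mathsf H_iD_f\mathsf H_i$, with $f(z)=(-1)^{z_ib(z_{-i})}$. A fixed circuit of $6n-3$ gates therefore computes $\Pi_\pi$ from a suitable list $\mathbf f_\pi$.

Choose an even constant $m_1\ge48$ with $38\cdot2^{-m_1/12}\le\eta$, and set

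$$
m_{j+1}=m_j+2\lfloor m_j/48\rfloor.
$$

Then $\frac{49}{48}m_j\le m_{j+1}\le\frac{25}{24}m_j$. Let $J$ be the last index with $m_J\le n/2$, so that $J=O(\log n)$. Define $\mathcal E_\pi$ as the distribution of

$$
E_{m_1}\circ E_{m_2}\circ\dots\circ E_{m_J}(\mathbf f_\pi).
$$

The corresponding gate substitutions give a circuit $\mathcal C$ with $O(n^237^J)=n^{O(1)}$ gates. This circuit is independent of $\pi$ and satisfies item 1.

For item 2, set $c_\eta=4^{-m_1}$. Lemma A.2 removes round $j$ and reduces a budget of $2^{n-2m_j}$ queries to

$$
2^{n-2m_j-m_j/12}\le2^{n-2m_{j+1}}.
$$

Apply it for $j=1,\dots,J$. The final budget is below one, so the final algorithm makes no queries and its output is independent of $\pi$. Since $m_{j+1}\ge m_j+2$, the accumulated error is at most

$$
\frac{2\cdot2^{-m_1/12}}{1-2^{-1/6}}\le19\cdot2^{-m_1/12}\le\eta/2.
$$

The triangle inequality completes the proof. ∎

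## B Training and readout calculations

Set $\varepsilon=1/(200L)$. For a vector $x$ on positions, write $\tilde x(t,u,\sigma)=\sigma x(t,u)$.

### B.1 The action of a filter

**Lemma B.1.** *In every instance:*

1. *$K^{2L}=I$. A nonzero block of $K^k$ between times $t,t'<2\ell$ has the form $\mathsf H^i\otimes\Pi_\pi^j$, where $i,j$ depend only on $t$ and $k$. For $k=L$, this block is $I\otimes\Pi_\pi$.*
2. *For every filter $P$ there are real $c_0,\dots,c_{2L-1}$, with $\sum_kc_k^2\le1$, such that $P(\hat A)\tilde x=\sum_kc_k\widetilde{K^kx}$ for all $x$.*
3. *Some filter of degree $O(L^3)$, depending only on $L$, has $c_L\ge1-\varepsilon$.*

*Proof.* A forward passage between times $t,t'<2\ell$ crosses the circuit a whole number of times. Each crossing contributes $I\otimes\Pi_\pi$, and every other step contributes $\mathsf H_0$. One full turn gives $\mathsf H^{2\ell}\otimes\Pi_\pi=I\otimes\Pi_\pi$. The remaining diagonal blocks of $K^L$ are conjugate to this involution. This proves item 1.

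By Eq. (2), $\hat A$ acts on the vectors $\tilde x$ as $(I+\sqrt2(K+K^{-1}))/5$ acts on $x$. On the eigenspace of $K$ with eigenvalue $e^{\mathrm i\pi j/L}$, this operator equals

$$
\lambda_j=\frac{1+2\sqrt2\cos(\pi j/L)}5 .
$$

Put $c_k=\frac1{2L}\sum_{j=0}^{2L-1}P(\lambda_j)e^{-\mathrm i\pi jk/L}$. These numbers are real because $\lambda_j=\lambda_{2L-j}$. Fourier inversion and Parseval's identity give item 2.

Consecutive values among $\lambda_0,\dots,\lambda_L$ differ by at least $\frac{2\sqrt2}5(1-\cos\frac\pi L)\ge L^{-2}$. Interpolate the points $(\lambda_j,(-1)^j)$ linearly, and extend by constants to $[-1,1]$. The resulting function is bounded by one and is $2L^2$-Lipschitz.

By Jackson's theorem, a polynomial of degree $O(L^2/\varepsilon)$ approximates it uniformly within $\varepsilon/2$. Dividing by $1+\varepsilon/2$ gives a filter with $(-1)^jP(\lambda_j)\ge1-\varepsilon$ for every $j$. This proves item 3. ∎

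We take $p$ to be this degree. For the signs $x$ of an instance and $v\in V_0$, item 1 gives

$$
(K^Lx)_v=y_v,\qquad |(K^kx)_v|\le\sqrt2. \tag{4}
$$

### B.2 Near-minimizers: Theorem 4.1(1)

Let $\alpha=\langle e_-,U(\theta)\xi\rangle$, $\alpha'=\langle e_+,U(\theta)\xi\rangle$ and $\kappa=|S|/(\sqrt2N)$. Eqs. (1) and (3) give

$$
\mathcal L=-\kappa\sum_kc_k(\alpha r_k+\alpha'r'_k).
$$

Here $r_L=1$ and $\sum_k|c_k|\le\sqrt{2L}$. On a typical instance, for large $L$,

$$
|\mathcal L/\kappa+\alpha c_L|\le2\sqrt{2L}\,L^{-2}\le\varepsilon. \tag{5}
$$

Choosing $\alpha=1$ and the filter of Lemma B.1(3) shows that

$$
\min\mathcal L\le-\kappa(1-2\varepsilon)\le-\rho/2. \tag{6}
$$

Now suppose the cost is within $\rho/(300L)\le\kappa\varepsilon$ of the minimum. Eqs. (5) and (6) give $\alpha c_L\ge1-4\varepsilon$. Consequently $|c_L|\ge1-4\varepsilon$ and $\sum_{k\ne L}c_k^2\le8\varepsilon$. By Eq. (4) and Cauchy–Schwarz, every $v\in V_0$ satisfies

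$$
y_v\langle e_-,\mathbf h_v\rangle
\ge\alpha c_L-\sqrt2\sum_{k\ne L}|c_k|
\ge1-4\varepsilon-\sqrt{32L\varepsilon}
=0.6-4\varepsilon>0.\qquad∎
$$

### B.3 Gradient variance: Theorem 4.1(2)

Set $b_k=\mathcal L(T_k,0)$ and $b'_k=\mathcal L(T_k,\pi/2)$. By linearity,

$$
\mathcal L=\sum_ka_k(b_k\cos\theta+b'_k\sin\theta). \tag{7}
$$

Chebyshev orthogonality gives $\sum_ka_k^2\le2$ for every filter. Eq. (6) and Cauchy–Schwarz then imply

$$
\Gamma:=\sum_k(b_k^2+b_k'^2)\ge\rho^2/8.
$$

Under the stated initialization, all partial derivatives have mean zero. Eq. (7) gives $\operatorname{Var}[\partial_\theta\mathcal L]=\Gamma/(6(p+1)^2)$ and $\sum_k\operatorname{Var}[\partial_{a_k}\mathcal L]=\Gamma/2$. ∎

### B.4 The algorithm: Theorem 4.1(3)

**Block-encoding.** Let $U_G$ map $|v\rangle|0\rangle$ to $|v\rangle$ times the uniform superposition of $v$ and its neighbors. It takes two queries, to compute and uncompute the neighbor list, and $O(\log N)$ gates. The unitary $U_G^\dagger\,\mathrm{SWAP}\,U_G$ block-encodes $\hat A$ exactly.

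By [19, Theorem 56], for any real degree-$p$ polynomial bounded by one on $[-1,1]$, the matrix $P(\hat A)/2$ can be block-encoded with $O(p)$ uses of this unitary and two more ancillas. A circuit with error $\delta$ is computable classically in time $\mathrm{poly}(p,\log(1/\delta))$. We take $\delta$ to be a sufficiently small inverse polynomial in $N$.

**Training.** A constant number of queries prepares $N^{-1/2}\sum_v|v\rangle|X_v\rangle$, with zero features replaced by a flag state. Prepare the label state in the same way, using a different flag outside $S$. The two flags are orthogonal to each other and to the feature space, so they do not contribute to overlaps.

Hadamard tests now estimate every $b_k$ and $b'_k$ to any inverse-polylogarithmic accuracy, at polylogarithmic cost and with total failure probability at most $N^{-3}$. By Eq. (7), this determines the cost to inverse-polylogarithmic accuracy, uniformly over all parameters.

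For each $\theta$ on a fine grid, minimize the estimated cost by linear programming in the $a_k$. Impose $|P|\le1$ on a grid of $[-1,1]$ with spacing $\zeta/p^2$. Markov's inequality $\|P'\|_\infty\le p^2\|P\|_\infty$ shows that $(1-\zeta)P$ is then a valid filter. Taking $\zeta$, the angular spacing and the uniform estimation error to be small multiples of $\rho/L$ gives parameters as in item 1.

**Readout.** For a position $v$, put $|v^-\rangle=(|v,+\rangle-|v,-\rangle)/\sqrt2$. Let $v=(t,u_0,z)$ be the test node, and let $w=(t,u_0,\pi(z))$ be its partner. Only $K^0$ and $K^L$ preserve $t$, and $w\ne v$. Therefore

$$
\langle w^-|P(\hat A)|v^-\rangle=c_L.
$$

Apply the block-encoding to $|v^-\rangle$ and measure. The block-encoding succeeds with probability at least $c_L^2/4\ge1/5$. Given success, the measured position is $w$ with probability at least $c_L^2\ge0.9$. Thus $O(\log N)$ repetitions identify $w$, and $O(\log N)$ Hadamard tests determine the sign of $c_L$, with failure probability at most $N^{-3}$.

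Finally, query $X_{(w,+)}$ and output

$$
\operatorname{sign}\big(c_L\langle e_-,U(\theta)X_{(w,+)}\rangle\big)=\operatorname{sign}(\alpha c_L)\,x(w)=y_v.
$$

By item 1, this is the model's prediction. All steps use $O(\log N)$ qubits. ∎

## C Proofs of the complexity bounds

### C.1 Proof of Theorem 5.1

Let the algorithm make $q\le c'2^n=c'N/(4L)$ queries, where $2c'\le c_\eta$, $c'<1/2$ and $c'/(1-2c')\le\eta$.

The neighbors of $(t,u,\sigma)$ are determined by column $u$ of $M_t$ and row $u$ of $M_{t-1}$. Each depends on at most one pair $\mathbf a(z),\mathbf b(z)$, and that pair can be sampled from one table entry. For fixed $\pi$ and $x$, the algorithm is therefore a $2q$-query algorithm on $\mathbf f$.

Replace $\mathcal E_\pi$ by $\mathcal E_{\mathrm{id}}$, keeping the features and labels of Eq. (3). By Proposition 3.1, the success probability changes by at most $\eta$. The graph is now independent of $(\pi,x)$ and can be given to the algorithm in full.

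Let $v$ lie in the fiber of $z^*$. Reveal all features and labels on that fiber, except $y_v$. If the algorithm ever queries the fiber of $\pi(z^*)$, count the run as a success. When it queries any other new fiber $z$, reveal $\pi(z)$ and all features and labels on these two fibers.

The signs are independent and uniform. Hence, given everything revealed so far, $\pi(z^*)$ is uniform among the unrevealed fibers and $y_v$ is a uniform sign. At least $2^n-2q$ fibers are unrevealed before each query. The success probability is thus at most

$$
\frac12+\frac q{2^n-2q}\le\frac12+\eta.
$$

Adding the error of the replacement proves the theorem. ∎

### C.2 Proof of Theorem 5.2

**Quantum upper bound.** As in [20], one pass implements one coherent query. When a node record arrives, XOR it into the answer register, controlled on the address being that node.

For edges, keep a counter modulo 4. When $\{v,w\}$ arrives, controlled on the address being $v$, XOR $w$ into the neighbor slot named by the counter and increment the counter. Then do the same with $v$ and $w$ exchanged. Every node has degree four, so the counter returns to zero in every branch.

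Each item costs $O(\log N)$ gates, and every pass implements the same oracle. The algorithm of Appendix B.4 works for any fixed ordering of the neighbor lists. This proves item 1.

**Classical lower bound.** We use the following consequence of the lifting theorem in [21].

> There is a constant $C_0$ with the following property. Let $\Phi$ be a partial Boolean function on $r$ bits with bounded-error randomized query complexity $Q$, and let $d=\lceil C_0\log_2r\rceil$. Replace each input bit by the inner product modulo 2 of a $d$-bit string held by Alice and one held by Bob. Then computing $\Phi$ with bounded error requires $\Omega(Q-O(1))$ bits of randomized communication.

At least $N/12>4\ell$ nodes of $V_0$ are unlabeled. Two of them therefore have the form $v=(t,u_0,z_1)$ and $v'=(t,u_0,z_3)$. Choose two more fibers $z_2,z_4$. Let $\pi_0$ and $\pi_1$ be matchings that agree elsewhere and satisfy

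$$
\pi_0:\ z_1\leftrightarrow z_2,\ z_3\leftrightarrow z_4;\qquad
\pi_1:\ z_1\leftrightarrow z_4,\ z_3\leftrightarrow z_2.
$$

Choose signs $x$ satisfying the stronger bounds of Lemma D.2 for both matchings. Overwrite all signs on these four fibers by $+1$, except for $x(t,u_0,z_2)=-1$. This changes $O(L)$ signs, so typicality still holds for both matchings. The two labelings differ exactly at $v$ and $v'$. In particular, they agree on $S$.

Define $\Phi(\mathbf f)=j$ whenever $\mathcal C[\mathbf f]=\Pi_{\pi_j}$. Since $\eta<1/3$, Proposition 3.1 shows that $\Phi$ has randomized query complexity greater than $c_\eta2^n$.

Give $\mathbf a$ to Alice and $\mathbf b$ to Bob. The features and training labels are fixed and public. Each layer is public, depends only on $\mathbf a$, or depends only on $\mathbf b$. Alice can therefore stream the public items and her edges, after which Bob streams his edges.

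Every input in the promise yields a typical instance, and its label $y_v$ determines $\Phi$. An $R$-pass algorithm with $M$ bits of memory thus gives a protocol with $O(RM)$ bits. The lifting theorem yields $RM=\Omega(2^n)=\Omega(N/L)$. ∎

### C.3 Proof of Theorem 5.3

Clip the quantum output to $[-1/\delta,1/\delta]$. Since $(|h|-1/\delta)_+\le\delta h^2$ and $\|Fx\|_2^2\le N$, the average error is now at most $2\delta$.

The expected clipped output $\mu_v(x)$ is a multilinear polynomial of degree at most $2q$ [22]. Put $\Delta_v(x)=(Fx)_v-\mu_v(x)$. By multilinearity and convexity, the following bounds hold throughout $[-1,1]^N$:

$$
|\mu_v|\le\frac1\delta,\qquad\frac1N\sum_v|\Delta_v|\le2\delta,\qquad\frac1N\sum_v\Delta_v^2\le\frac4{\delta^2}. \tag{8}
$$

Let $\nu$ be any distribution on pairs $(y,x)\in\{\pm1\}^N\times\{\pm1\}^N$. Let $(\gamma,g)$ be a centered Gaussian vector with the same second moments. Applying the sine coordinatewise, define

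$$
F'_{vj}=\sqrt e\;\mathbb E\big[\partial_{g_j}\,\mu_v(\sin g)\big].
$$

For any sign vector $s$, the function $t\mapsto\mu_v(\sin(g+ts))$ is a trigonometric polynomial of degree at most $2q$, bounded by $1/\delta$. Bernstein's inequality bounds its derivative by $2q/\delta$. Maximizing over $s$ bounds the $\ell_1$ norm of the gradient. Each row of $F'$ therefore has $\ell_1$ norm at most $W=2\sqrt e\,q/\delta$.

Gaussian integration by parts and $\mathbb E\cos g_j=e^{-1/2}$ give

$$
\frac1N\mathbb E_\nu\big[y^T(F-F')x\big]=\frac{\sqrt e}N\sum_v\mathbb E\big[\gamma_v\Delta_v(\sin g)\big].
$$

Choose $\tau=O(\sqrt{\log(1/\delta)})$ with $\mathbb E[\gamma_v^2\mathbf 1_{|\gamma_v|>\tau}]\le\delta^4$. Split the right side according to whether $|\gamma_v|\le\tau$. By Eq. (8) and Cauchy–Schwarz, it is at most $\delta'=2\sqrt e\,\delta(\tau+1)$.

The matrices whose rows have $\ell_1$ norm at most $W$ form a compact convex set. By the minimax theorem, a single such $F'$ works for every $\nu$. Hence $\|(F-F')x\|_1\le\delta'N$ for every sign vector $x$.

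To estimate $(F'x)_v$ for a nonzero row $F'_v$, sample $j$ with probability proportional to $|F'_{vj}|$ and return $\|F'_v\|_1\operatorname{sign}(F'_{vj})x_j$. This estimate is unbiased and bounded by $W$. The average of $\lceil W^2/\delta^2\rceil=O(q^2/\delta^4)$ samples has expected error at most $\delta$. The total error is at most $\delta'+\delta$. ∎

## D Helper lemmas

### D.1 Expansion of the masks

The first lemma is the standard random construction of a unique-neighbor expander.

**Lemma D.1.** *Let $6\le m\le n/2$ and $B=2^m$. There are permutations $\phi_1,\dots,\phi_9$ of $\{0,1\}^n$ with the following property, where $\mathrm{ad}_i(z)$ denotes the first $n-m$ bits of $\phi_i(z)$. For every set $Z$ of size $t\le2^n/B^2$, at least $t$ pairs $(i,j)$ satisfy $\mathrm{ad}_i(z)=j$ for exactly one $z\in Z$.*

*Proof.* Choose the permutations independently and uniformly. For fixed $Z$, reveal the $9t$ values $\phi_i(z)$ in order. Call a value a *repeat* if its address has already occurred for the same $i$. After $k<t$ values of $\phi_i$ have been revealed, the conditional probability of a repeat is at most

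$$
\frac{k(B-1)}{2^n-k}\le\frac{tB}{2^n}.
$$

An address used $h\ge2$ times accounts for $h-1\ge h/2$ repeats. If there are at most $4t$ repeats, at least $9t-8t=t$ pairs are therefore used exactly once. The probability that some nonempty $Z$ fails is at most

$$
\sum_{1\le t\le2^n/B^2}\Big(\frac{e2^n}t\Big)^t2^{9t}\Big(\frac{tB}{2^n}\Big)^{4t}
\le\sum_{t\ge1}\Big(\frac{512e}{B^2}\Big)^t<1.\qquad∎
$$

### D.2 Typical features

**Lemma D.2.** *The numbers $r_k,r'_k$ depend on the instance only through $\pi$ and $x$. For a fixed matching and uniform signs, the typicality bounds hold with $L^{-2}/2$ in place of $L^{-2}$, except with probability $24L^5/|S|$. When they do, typicality survives any change of $O(L)$ signs.*

*Proof.* The first claim follows from Lemma B.1(1).

Let $I_S$ be the coordinate projection onto $S$. Then $|S|r_k=x^TQx$, where $Q$ is the restriction of $K^LI_SK^k$ to the positions in $V_0$. We have $\|Q\|_F^2\le|S|$.

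For $k\ne L$, the diagonal of $Q$ vanishes, because $K^k$ has no entry between a position and its partner. Hence $x^TQx$ has mean zero and variance

$$
\sum_{i<j}(Q_{ij}+Q_{ji})^2\le2|S|.
$$

Similarly, $|S|r'_k=\langle K^{-k}\mathbf 1_S,x\rangle$ has mean zero and variance at most $|S|$. Chebyshev's inequality and a union bound give a failure probability of at most $2L\cdot12L^4/|S|$.

Finally, changing one sign affects one label and at most two entries of $K^kx$ on $V_0$. By Eq. (4), it changes each $r_k$ and $r'_k$ by $O(1/|S|)$. Changing $O(L)$ signs therefore changes them by $O(L/|S|)=o(L^{-2})$. ∎
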